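# Partitionable zero–one matrices without critical cliques

Claude

*Autonomous unpublished manuscript*

Padberg showed that the maximum cliques of a minimally imperfect graph form a regular zero–one matrix $A$ with $AB^{\mathrm T}=E-I$ for some zero–one matrix $B$. Boros, Gurvich and Hougardy gave a recursion that produces such matrices, always with a *critical clique*, and conjectured that it produces all those with line sum three. We disprove this conjecture with a matrix of order 40. More generally, for every $r\ge3$ and every $s$ sufficiently large in terms of $r$, we construct a solution of line sum $r$ and order $rs+1$ that has no critical clique. The tool is an explicit inverse for matrices built from blocks that are inserted into one another cyclically.

## 1. Introduction

We study the equation

$$AB^{\mathrm T}=E-I, \tag{1.1}$$

where $A$ and $B$ are $n\times n$ zero–one matrices, all row and column sums of $A$ equal $r$, and $E$ is the matrix of ones. Building on a theorem of Lovász [5], Padberg [7] proved that the maximum cliques and maximum independent sets of a minimally imperfect graph satisfy (1.1). This is the basis of his forbidden submatrix characterization of perfect matrices.

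It is now known which solutions come from minimally imperfect graphs [3]. The other solutions are not understood. For $r=2$ there are only the odd cycles, but for $r\ge3$ there are many more [1, 4]. Boros, Gurvich and Hougardy [2], generalizing a construction of Chvátal, Graham, Perold and Whitesides [4], found a recursion that adds $r$ rows and $r$ columns at a time. They conjectured that it gives every solution with $r=3$. Mayhew, Pivotto and Royle [6] studied the same matrices under the name of cubic negative Lehman matrices.

Each step of the recursion leaves behind a *critical clique*, a row of $A$ that meets only $2r-2$ other rows. For $r=4$ there are solutions of order 17 without one [2]. When $r$ and $(n-1)/r$ are both composite, such solutions also occur among the circulants of [4]. That construction depends on factoring $r$ and gives no such solution when $r$ is prime.

We prove that solutions of order $rs+1$ without critical cliques exist

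- for $r=3$, when $s$ is a positive multiple of 13 or $s\ge507$;
- for every $r\ge4$, when $s\ge4r^3$.

Thus the conjecture is false, and $r=2$ is the only line sum for which (1.1) forces a critical clique. Section 2 collects the known facts that we need. Section 3 contains the construction and the main result, Theorem 3.8.

## 2. Partitionable matrices and critical cliques

We call the columns of a zero–one matrix *nodes* and identify each row with the set of nodes in which it has a one. An *incidence* is a pair $(v,c)$ such that the node $v$ lies in the row $c$. We write $e$ for the vector of ones and $e_i$ for a unit vector. The symbol $[S]$ is 1 if the statement $S$ holds and 0 otherwise.

A zero–one matrix $A$ of order $n>r+1$, with all line sums equal to $r\ge2$, is *partitionable of degree $r$* if (1.1) holds for a zero–one matrix $B$, its *mate*. The *intersection graph* $G$ of $A$ joins two nodes when some row contains both. The following properties are known [1, 4, 7].

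(P1) The matrix $A$ is nonsingular and $B^{\mathrm T}=\frac1rE-A^{-1}$. Hence the mate is unique, its line sums equal $s=(n-1)/r\ge2$, and (1.1) is equivalent to

$$A^{\mathrm T}B=E-I. \tag{2.1}$$

(P2) The graph $G$ has clique number $r$ and independence number $s$. For each node $v$, the graph $G-v$ splits into $s$ cliques of size $r$, and also into $r$ independent sets of size $s$. In other words, $G$ is a *partitionable graph*. Indeed, the rows of $B$ are independent sets by (1.1), and both partitions can be read from (2.1). They bound the sizes of all cliques and independent sets.

(P3) The cliques of size $r$ in $G$ are exactly the rows of $A$. For if $a$ is the incidence vector of such a clique, then $Ba$ is a zero–one vector with sum $n-1$. It is therefore a column of $E-I=BA^{\mathrm T}$, and $B$ is nonsingular.

A row of $A$ is a *critical clique* if it meets at most $2r-2$ other rows. Two nodes form a *critical pair* if they lie in $r-1$ common rows. The *critical graph* of $A$ has the nodes as vertices and the critical pairs as edges.

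Every graph produced by the recursion of [2] has a critical clique. The conjecture of that paper, verified there by computer for $s\le7$, therefore implies the following statement.

**Conjecture** [2]. *Every partitionable matrix of degree three has a critical clique.*

The next fact goes back to Sebő [8]; see also [2]. We include a proof.

**Lemma 2.1.** *The $r$ nodes of a critical clique lie in one component of the critical graph.*

**Proof.** Let $K$ be a critical clique and let $D$ be the set of rows that meet it, including $K$ itself. Then $|D|\le2r-1$. For $d\in D$, let $B_d$ be row $d$ of $B$, and let $x_d$ be its restriction to the nodes outside $K$. Since $B_d$ has $s\ge2$ ones, at most one of them in $K$, we have $x_d\ne0$. By (2.1),

$$\sum_{d\ni v}B_d=e-e_v\qquad(v\in K). \tag{2.2}$$

The $r$ columns of $A$ indexed by $K$ are linearly independent. Taking differences in (2.2) thus gives $r-1$ independent linear relations among the $x_d$, so their span has dimension at most $r$.

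For each $v\in K$, the $r$ vectors $x_d$ with $d\ni v$ partition the nodes outside $K$. Hence they form a basis of this span. The span determines the partition, which therefore does not depend on $v$.

Consequently, for $u,v\in K$ there is a bijection $d\mapsto d'$ from the rows through $u$ to the rows through $v$ with $x_d=x_{d'}$. If $d\neq d'$, then $B_d-B_{d'}=e_y-e_z$ for distinct $y,z\in K$. Multiplying by $A$ gives $A(e_y-e_z)=e_{d'}-e_d$, so $\{y,z\}$ is a critical pair. By (2.2), $e_v-e_u$ is a sum of such vectors $e_y-e_z$. Thus $u$ and $v$ lie in the same component. ∎

Our starting matrix is the *web* $W_N$, where $N\equiv1\pmod r$ and $N>2r$. Its nodes and rows are numbered $0,\dots,N-1$, and node $v$ lies in the rows $v,v+1,\dots,v+r-1\pmod N$. The rows $v+r,v+2r,\dots,v+N-1\pmod N$ partition the nodes other than $v$. Hence $W_N$ is partitionable, and the entry of its mate in row $c$ and column $v$ is $f(c-v)$, where

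$$f(x)=\begin{cases}[x\equiv0\pmod r]&\text{if }x>0,\\ [x\equiv-1\pmod r]&\text{if }x\le0.\end{cases} \tag{2.3}$$

The critical pairs of $W_N$ are the pairs $\{v,v+1\}\pmod N$.

## 3. Matrices without critical cliques

Fix $r\ge3$. Let $A_0$ be partitionable of degree $r$, and let $b_0(v,c)$ be the entry of its mate in row $c$ and column $v$. We call the nodes, rows and incidences of $A_0$ *old*.

**Definition 3.1.** A *splicing* of $A_0$ is specified as follows.

(i) Take finitely many disjoint sets of size $r-1$, called *blocks*, whose elements are called *ports*. Create a node $u_p$ and a row $c_p$ for each port $p$. Create a *central* node $u_\gamma$ and a *central* row $c_\gamma$ for each block $\gamma$. All nodes and rows that are not central, old or new, are *principal*.

(ii) Each block now has $r$ nodes and $r$ rows. Put each of these nodes in each of these rows, except that $u_p$ is not put in $c_p$ for any port $p$. These incidences, together with the old ones, are the *initial* incidences.

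(iii) Assign to each port $p$ a *host* $(v_p,d_p)$. This is an initial incidence between a principal node and a principal row. Distinct ports must have distinct hosts.

(iv) For every port $p$, delete the incidence $(v_p,d_p)$ and add the incidences $(v_p,c_p)$ and $(u_p,d_p)$.

Counting incidences with multiplicity, we obtain a nonnegative integer matrix $A$ with all line sums equal to $r$.

A host may lie inside another block, and blocks may host one another cyclically. We require only that the splicing be *grounded*: repeated steps $u_p\mapsto v_p$ lead from every principal node to an old node, and repeated steps $c_p\mapsto d_p$ lead from every principal row to an old row.

For a principal node $u$, the old node reached is its *label* $\bar u$. Let $P(u)$ be the set of ports $p$ for which $u_p$ occurs on the path from $u$ to $\bar u$, the starting node included. Define the label $\bar c$ and the set of ports $Q(c)$ of a principal row in the same way. For principal $u$ and $c$, put

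$$b(u,c)=b_0(\bar u,\bar c)+|P(u)\cap Q(c)|. \tag{3.1}$$

**Theorem 3.2.** *The matrix $A$ of a grounded splicing is partitionable if and only if the following hold for all principal nodes $u$, principal rows $c$, and blocks $\gamma,\delta$:*

$$\sum_{p\in\gamma}b(u,c_p)\le1,\qquad \sum_{q\in\delta}b(u_q,c)\le1,\qquad \sum_{q\in\delta}\sum_{p\in\gamma}b(u_q,c_p)\ge r-2. \tag{3.2}$$

**Proof.** Extend $b$ first to the central rows and then to the central nodes by

$$\begin{aligned} b(u,c_\gamma)&=1-\sum_{p\in\gamma}b(u,c_p)&&\text{for principal }u,\\ b(u_\delta,c)&=1-\sum_{q\in\delta}b(u_q,c)-[c=c_\delta]&&\text{for every row }c.\end{aligned} \tag{3.3}$$

Let $B$ have the entry $b(u,c)$ in row $c$ and column $u$. We claim that $A^{\mathrm T}B=E-I$, whether or not (3.2) holds. Fix a node $u$ and put $\sigma(w)=\sum_cA_{cw}\,b(u,c)$. We must show that $\sigma(w)=1-[w=u]$ for every node $w$.

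Suppose first that $u$ is principal. The rows $c_p$ and $d_p$ have the same label, and $Q(c_p)$ is the disjoint union of $Q(d_p)$ and $\{p\}$. Therefore

$$b(u,c_p)-b(u,d_p)=[p\in P(u)].$$

It follows that the replacements of $(v_p,d_p)$ by $(v_p,c_p)$ increase the sum at $w$ by

$$\tau(w)=|\{p\in P(u):v_p=w\}|.$$

This number is 1 if $w$ lies on the path from $u$ to $\bar u$ and $w\ne u$. Otherwise it is 0. There are three cases.

- If $w$ is old, then (2.1) for $A_0$ gives $\sigma(w)=1-[w=\bar u]+\tau(w)=1-[w=u]$.
- If $w=u_p$ for a port $p$, its initial incidences contribute $1-b(u,c_p)$ by (3.3). Adding the incidence $(u_p,d_p)$ and the replacements gives $\sigma(w)=1-[p\in P(u)]+\tau(w)=1-[w=u]$.
- If $w$ is central, then $\sigma(w)=1$ by (3.3).

Now let $u=u_\delta$. The row $c_\delta$ consists of $u_\delta$ and the nodes $u_q$ with $q\in\delta$. By (3.3) and the cases already treated,

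$$\sigma(w)=r-\sum_{q\in\delta}\bigl(1-[w=u_q]\bigr)-[w\in c_\delta]=1-[w=u_\delta].$$

This proves the claim. In particular, $A$ and $B$ are nonsingular, and $B$ is the only possible mate of $A$.

If $B\ge0$, then $A$ and $B$ are nonnegative integer matrices without zero rows. The equation $A^{\mathrm T}B=E-I$ then forces both to be zero–one matrices. Thus $A$ is partitionable exactly when $B\ge0$.

The entries (3.1) are nonnegative. The first two inequalities in (3.2) say that the entries with exactly one central argument are nonnegative. The remaining entries are

$$b(u_\delta,c_\gamma)=\sum_{q\in\delta}\sum_{p\in\gamma}b(u_q,c_p)-(r-2)-[\gamma=\delta].$$

For $\gamma\neq\delta$, their nonnegativity is the third inequality. For $\gamma=\delta$, the double sum is automatically at least $r-1$, because $b(u_p,c_p)\ge1$ for every port $p$. ∎

**Remark 3.3.** For $r=3$, splicing a single block is the insertion of a 3-rung ladder studied in [6], and corresponds to a step of the recursion in [2]. If a block contains no host, its central row meets at most the $2r-2$ rows $c_p,d_p$ of its ports, and so is a critical clique. To avoid critical cliques, every block must therefore contain a host. This is why we need blocks that host one another cyclically.

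We apply Theorem 3.2 to a web, using translates of one finite configuration. Call a family of $r-1$ integers *spread* if, in increasing order, its consecutive differences are all congruent to $-1$ modulo $r$. Its members are then pairwise incongruent.

**Definition 3.4.** Let the old nodes and rows be indexed by $\mathbf Z$, with node $v$ in the rows $v,\dots,v+r-1$, and put $b_0(v,c)=f(c-v)$. A *pattern of length $\Lambda$* is a grounded system of blocks and hosts with the following properties.

(a) Every old host $(v,c)$ satisfies $0\le v\le\Lambda$ and $1\le c\le\Lambda$.

(b) In each block, the labels of the nodes $u_p$ are spread, and so are the labels of the rows $c_p$.

(c) For all blocks $\delta,\gamma$, the matrix $\bigl(b(u_q,c_p)\bigr)_{q\in\delta,\,p\in\gamma}$ has all line sums at most one and total sum at least $r-2$.

**Lemma 3.5.** *Take translates of a pattern of length $\Lambda$ by $0=o_1<\dots<o_k$, where $o_{i+1}-o_i\ge\Lambda$. Suppose that $N>o_k+\Lambda$, $N>2r$ and $N\equiv1\pmod r$. Then splicing all these translates into $W_N$ gives a partitionable matrix.*

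**Proof.** By (a), the old hosts are distinct incidences of $W_N$, and (2.3) applies to all labels. We check (3.2).

Let $x_1<\dots<x_{r-1}$ be spread. For $i<j$ we have $x_j-x_i\equiv i-j\not\equiv0,1\pmod r$. If $f(x_i-y)=f(x_j-y)=1$ for an integer $y$, then (2.3) gives $x_j-x_i\equiv0$ or $1$, which is impossible. The same argument applies to $f(y-x_i)$ and $f(y-x_j)$. Thus

$$\sum_i f(x_i-y)\le1,\qquad\sum_i f(y-x_i)\le1\qquad(y\in\mathbf Z).$$

This proves the first two inequalities in (3.2) when $u$ or $c$ is old or belongs to a different translate from the block, since the last term of (3.1) then vanishes. Within one translate, all three inequalities follow from (c).

It remains to prove the third inequality for $\delta$ and $\gamma$ in different translates. If $\delta$ is in the earlier one, then $\bar c_p>\bar u_q$ for all $p\in\gamma$ and $q\in\delta$, so $b(u_q,c_p)=[\bar c_p\equiv\bar u_q]$. If $\delta$ is in the later one, then $\bar c_p\le\bar u_q$, so $b(u_q,c_p)=[\bar c_p\equiv\bar u_q-1]$. In both cases the double sum is the size of the intersection of two sets of $r-1$ residues modulo $r$. It is therefore at least $r-2$. ∎

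Each new row contains at most one old node. Splicing therefore creates no critical pair of old nodes. The host $(v,v+r-1)$ destroys the critical pair $\{v,v+1\}$, and the host $(v,v)$ destroys $\{v-1,v\}$. We say that a pattern *breaks* $g$ if it destroys $\{g,g+1\}$ in one of these ways.

Call a pattern of length $\Lambda$ *good* if it has two further properties.

(d) It breaks an increasing sequence of integers that begins with $0$, ends with $\Lambda-1$, and has consecutive differences at most $r-1$.

(e) In every matrix obtained from it by Lemma 3.5, no critical pair joins an old node to a new node, and each component of the critical graph that consists of new nodes has fewer than $r$ members.

**Lemma 3.6.** *For $r=3$ there is a good pattern of length 15 with eight blocks.*

**Proof.** Let $H$ consist of the four blocks $\{1,2\},\{3,4\},\{5,6\},\{7,8\}$, with the following hosts. Integers in the host column denote old nodes and rows.

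| port $p$ | host | $\bar u_p$ | $P(u_p)$ | $\bar c_p$ | $Q(c_p)$ |
|---|---|---|---|---|---|
| 1 | $(u_7,c_8)$ | 8 | 1, 7, 6 | 13 | 1, 8 |
| 2 | $(0,2)$ | 0 | 2 | 2 | 2 |
| 3 | $(u_2,c_1)$ | 0 | 3, 2 | 13 | 3, 1, 8 |
| 4 | $(5,5)$ | 5 | 4 | 5 | 4 |
| 5 | $(u_3,c_4)$ | 0 | 5, 3, 2 | 5 | 5, 4 |
| 6 | $(8,10)$ | 8 | 6 | 10 | 6 |
| 7 | $(u_6,c_5)$ | 8 | 7, 6 | 5 | 7, 5, 4 |
| 8 | $(13,13)$ | 13 | 8 | 13 | 8 |

The pattern is the union of $H$ and a copy $H'$ whose old hosts are translated by 2. It is grounded and satisfies (a). In $H$, the blocks have node labels $\{0,8\}$, $\{0,5\}$ or $\{8,13\}$, and row labels $\{2,13\}$, $\{5,13\}$ or $\{5,10\}$. This gives (b).

We check (c) first within $H$; the same computation applies to $H'$. We have $f(c-v)=0$ for all $v\in\{0,5,8,13\}$ and $c\in\{2,5,10,13\}$. Hence $b(u_q,c_p)=|P(u_q)\cap Q(c_p)|$. With $q$ running down and $p$ running across, these numbers are

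$$\left(\begin{array}{cc|cc|cc|cc}
1&0&1&0&0&1&1&0\\
0&1&0&0&0&0&0&0\\ \hline
0&1&1&0&0&0&0&0\\
0&0&0&1&1&0&1&0\\ \hline
0&1&1&0&1&0&1&0\\
0&0&0&0&0&1&0&0\\ \hline
0&0&0&0&0&1&1&0\\
1&0&1&0&0&0&0&1
\end{array}\right).$$

The diagonal cells are identity matrices, and every other cell has a single one, as required.

Between $H$ and $H'$, the last term of (3.1) vanishes. The line sums are then at most one by (b), as in the proof of Lemma 3.5. For each node label $v$, the next table lists the row labels $c$ of the other copy for which $f(c-v)=1$.

| $v$ in $H$ | $c$ in $H'$ | $v$ in $H'$ | $c$ in $H$ |
|---|---|---|---|
| 0 | 12, 15 | 2 | 5 |
| 5 | 4 | 7 | 10, 13 |
| 8 | 4, 7 | 10 | 13 |
| 13 | 12 | 15 | 2, 5 |

The two node labels of a block of $H$ reach at least three of the four row labels of $H'$, and so reach every block of $H'$. The two node labels of a block of $H'$ reach both 5 and 13, and every block of $H$ has one of these row labels. This proves (c).

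The copy $H$ breaks $0,4,8,12$, and $H'$ breaks $2,6,10,14$. This gives (d).

For (e), write $u_{12},c_{12}$ for the central node and row of $\{1,2\}$, and similarly for the other blocks. After splicing, the nodes of $H$ lie in the following rows:

$$\begin{array}{lll}
u_1:\ c_8,\,c_2,\,c_{12}\quad & u_2:\ 2,\,c_3,\,c_{12}\quad & u_{12}:\ c_1,\,c_2,\,c_{12}\\
u_3:\ c_1,\,c_5,\,c_{34} & u_4:\ 5,\,c_3,\,c_{34} & u_{34}:\ c_3,\,c_4,\,c_{34}\\
u_5:\ c_4,\,c_6,\,c_{56} & u_6:\ 10,\,c_7,\,c_{56} & u_{56}:\ c_5,\,c_6,\,c_{56}\\
u_7:\ c_5,\,c_1,\,c_{78} & u_8:\ 13,\,c_7,\,c_{78} & u_{78}:\ c_7,\,c_8,\,c_{78}.
\end{array} \tag{3.4}$$

The critical pairs among these nodes are

$$\{u_1,u_{12}\},\quad\{u_4,u_{34}\},\quad\{u_5,u_{56}\},\quad\{u_8,u_{78}\},\quad\{u_3,u_7\},$$

and they are pairwise disjoint. Nodes of different copies of $H$ can share only an old row, so they share at most one row. An old node lies in at most one new row of $H$, and that row is one of $c_2,c_4,c_6,c_8$. By (3.4), no new node in these four rows lies in an old row. Thus an old node and a new node also share at most one row. ∎

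**Lemma 3.7.** *For $r\ge4$ there is a good pattern of length $(2r-5)(r-1)$ with two blocks.*

**Proof.** Put $t=r-3\ge1$ and $\langle k\rangle=k(r-1)$, so that the stated length is $\Lambda=\langle2t+1\rangle$. Take the blocks

$$\gamma=\{p_0,\dots,p_{t+1}\},\qquad\delta=\{q_t,\dots,q_{2t+1}\},$$

with the hosts

$$\begin{array}{llll}
p_k: & (\langle k\rangle,\langle k+1\rangle)\quad(0\le k\le t), & p_{t+1}: & (u_{q_{t+1}},c_{q_{t+2}}),\\
q_k: & (\langle k\rangle,\langle k\rangle)\quad(t+1\le k\le2t+1),\qquad & q_t: & (u_{p_t},c_{p_{t-1}}).
\end{array}$$

This system is grounded. For every index $k$ that occurs, $u_{p_k}$, $u_{q_k}$ and $c_{q_k}$ have label $\langle k\rangle$, while $c_{p_k}$ has label $\langle k+1\rangle$. Thus (a) and (b) hold.

A row label minus a node label has the form $\langle x\rangle$ with $-2t\le x\le2t+1$. In this range, $f(\langle x\rangle)=1$ exactly when $x=t+3$ or $x=-t-2$. It follows from (3.1) that the matrices in (c) for a block with itself are identity matrices. Between the two blocks, the nonzero entries all equal one and occur at

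$$\begin{array}{lll}
(u_{p_k},c_{q_{k+t+3}})\ \ (0\le k\le t-2),\quad & (u_{p_{t-1}},c_{q_t}),\quad & (u_{p_{t+1}},c_{q_{t+1}});\\
(u_{q_{k+t+3}},c_{p_k})\ \ (0\le k\le t-2), & (u_{q_t},c_{p_t}), & (u_{q_{t+2}},c_{p_{t+1}}).
\end{array}$$

In each line, the first family comes from $f$ and is empty if $t=1$. The other two entries come from the last term of (3.1). Each line lists $t+1=r-2$ entries, with distinct nodes and distinct rows. This proves (c).

The pattern breaks

$$\langle0\rangle,\dots,\langle t\rangle,\ \langle t+1\rangle-1,\dots,\langle2t+1\rangle-1,$$

which gives (d).

It remains to prove (e). A critical pair must share $r-1\ge3$ rows. A new node lies in at most one old row, and an old node lies in at most one new row of any given translate. Hence an old node and a new node share at most two rows. New nodes of different translates share at most one.

Within a translate, call $u_{p_t}$ and $u_{q_{t+1}}$ *exceptional*. Every other new node lies in at most one row outside its block. An exceptional node lies in two such rows. One belongs to the other block. The other is the old row $\langle t+1\rangle$, whose only new nodes are the two exceptional ones. So nodes of different blocks share at most two rows, unless both are exceptional.

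An exceptional node lies in only $r-2$ rows of its own block, and neither of its other two rows contains a second node of that block. It therefore forms no critical pair within its block. Consequently, a component consisting of new nodes is contained either in the pair of exceptional nodes or in the $r-1$ other nodes of one block. ∎

**Theorem 3.8.** *Suppose that one of the following holds:*

(i) *$r=3$, and $s$ is a positive multiple of 13 or $s\ge507$;*

(ii) *$r\ge4$ and $s\ge4r^3$.*

*Then there is a partitionable matrix of degree $r$ and order $rs+1$ in which every component of the critical graph has fewer than $r$ nodes. In particular, the matrix has no critical clique.*

**Proof.** Take the good pattern of Lemma 3.6 or Lemma 3.7. Let it have length $\Lambda$ and $m$ blocks, and put $L=\Lambda+rm$. Then $L=39$ for $r=3$, and $L=2r^2-5r+5<2r^2$ for $r\ge4$.

Write $rs=kL+j$ with $0\le j<L$. Under our hypotheses, either $j=0$ and $k\ge1$, or $rs\ge L^2$. In both cases $j<k$.

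Choose $0=o_1<\dots<o_k$ so that $j$ of the $k-1$ consecutive differences equal $\Lambda+1$ and the others equal $\Lambda$. Put

$$N=o_k+\Lambda+1=k\Lambda+j+1.$$

Then $N+krm=rs+1$, so $N\equiv1\pmod r$. Also $N>\Lambda>2r$. Lemma 3.5 gives a partitionable matrix of order $rs+1$.

By (d), cyclically consecutive broken integers modulo $N$ differ by at most $r-1$. This includes the step from one translate to the next, which is 1 or 2. Together with (e), this shows that every component of the critical graph has at most $r-1$ nodes. Lemma 2.1 completes the proof. ∎

**Corollary 3.9.** *The conjecture of Boros, Gurvich and Hougardy is false. For each $r\ge3$ and all sufficiently large $s$, there is a partitionable graph with clique number $r$ and independence number $s$ in which every maximum clique meets at least $2r-1$ other maximum cliques.*

**Proof.** Apply (P2) and (P3) to the matrices of Theorem 3.8. ∎

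**Remark 3.10.** For $r=3$, the critical pairs of these matrices form a matching. In the language of [6], we obtain infinitely many cubic negative Lehman graphs with no 3-rung ladder segment.

We do not obtain a classification for degree three. In particular, our matrices of degree three still have critical pairs, and we do not know whether every partitionable matrix of degree three has one. By Theorem 3.8 and the computations in [2], the least $s$ for which a matrix of degree three can lack a critical clique lies between 8 and 13.

**Example 3.11.** The case $r=3$, $s=13$ gives the following matrix of order 40. Start with $W_{16}$, in which node $v$ lies in the rows $v,v+1,v+2\pmod{16}$. Add the twelve nodes and twelve new rows of (3.4). Add also a primed copy of them, in which the old rows $2,5,10,13$ are replaced by $4,7,12,15$. Finally, change the rows of eight old nodes to

$$\begin{array}{llll}
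0:\ 0,\,1,\,c_2\quad & 5:\ c_4,\,6,\,7\quad & 8:\ 8,\,9,\,c_6\quad & 13:\ c_8,\,14,\,15\\
2:\ 2,\,3,\,c_2' & 7:\ c_4',\,8,\,9 & 10:\ 10,\,11,\,c_6'\quad & 15:\ c_8',\,0,\,1.
\end{array}$$

The mate is given by (3.1) and (3.3). For instance, the nodes other than $u_{12}$ are partitioned by the thirteen rows

$$0,\ 2,\ 5,\ 8,\ 10,\ 13,\ c_4,\ c_5,\ c_8,\ c'_{12},\ c'_{34},\ c'_{56},\ c'_{78}.$$

There are eighteen critical pairs: five in each copy of (3.4), and the eight pairs $\{1,2\},\{3,4\},\dots,\{15,0\}$. They are pairwise disjoint, so each of the forty rows meets at least five others.
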